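\documentclass{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{notation}[thm]{Notation}
\theoremstyle{remark}
\newtheorem{note}[thm]{Note}

\newcommand{\N}{\mathbb{N}}
\newcommand{\Prob}{\mathbf{P}}
\newcommand{\m}{\mathbf{m}}
\newcommand{\U}{\mathbf{U}}
\newcommand{\Sizes}{\mathcal{N}}
\newcommand{\Pat}{\mathcal{P}}
\newcommand{\ii}{\mathbf{i}}
\newcommand{\EE}{\overline{\Delta}}
\newcommand{\eps}{\varepsilon}

\title[The diffusion threshold for emergent open-endedness]{Algorithmic Networks: \\ the diffusion threshold for \\ almost sure emergent open-endedness}
\author{Claude}
\date{Autonomous unpublished manuscript}

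\begin{document}

\begin{abstract}
In the Busy Beaver imitation game of Abrah\~ao, Wehmuth and Ziviani, $N$ randomly generated programs are placed on a time-varying graph and every node adopts the largest output that reaches it. This article asks which topologies make the game open-ended, in the sense that the average gain in prefix complexity tends to infinity almost surely as one population grows. The gain is measured against the same population without links and is averaged over all placements of the programs. For every computable family of graphs we give a necessary and sufficient condition: the convergence of a series that depends only on how many nodes are heard by each node. When the condition holds, the gain eventually exceeds any given computable function of $N$. When it fails, the \emph{loss} exceeds any such function infinitely often. The obstacle is an excess of diffusion. It suffices that some message is delivered and that every node fails to hear $N^{1-O(1/\lg\lg N)}$ others, and the order $1/\lg\lg N$ is optimal. In particular, complete diffusion on small-diameter networks of every size is not open-ended. The reason is that the fitness rank of the most complex output is almost surely $o(\lg\lg N)$, but obeys no computable bound of that order. We also locate the threshold for computable growing undirected networks with a fixed placement, when diffusion runs to completion. Finally, if isolated programs may reiterate their computation, as in the original definition, then no topology is open-ended for a standard universal language.
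\end{abstract}

\maketitle

\section{Introduction}\label{secIntro}

The general problem behind this article is whether communication makes the members of a population more complex than they would be alone, and how the answer depends on who communicates with whom. Abrah\~ao, Wehmuth and Ziviani \cite{AWZ} turned it into a mathematical problem. In their Busy Beaver imitation game (BBIG), each of $N$ random programs computes an integer, larger integers count as fitter, and the nodes of a time-varying graph imitate their fittest neighbors. The game has \emph{expected emergent open-endedness} (EEOE) if the average gain in algorithmic complexity tends to infinity with $N$, with probability one. Their central question is which topologies have this property, and at which times.

The answers offered so far are sufficient conditions, derived from lower bounds of order $\lg N$ \cite{AWZ,Contagion,Survey}. They all ask for strong diffusion: a large diffusion density, a large stationary prevalence, or a small diameter. To our knowledge no necessary condition has been given, and the possibility that networking loses complexity is left for future research in \cite{AWZ,Survey}.

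We give a necessary and sufficient condition for all computable families of time-varying graphs, and it points in the opposite direction. Sections~\ref{secBBIG} and~\ref{secEEOE} fix the model. We use the standard prefix complexity, follow one growing population, average over placements, and compare the network with the same population deprived of its links. To a graph on $N$ vertices we attach its \emph{selection width} $\rho(N)$. This is the number of fitness ranks whose holder leaves more than one copy on average, and it is a purely combinatorial quantity. Let $\rho_k$ be the least width among the sizes $2^k\le N<2^{k+1}$. Our main result, Theorem~\ref{thmMain}, states that for a computable family
\[
\text{EEOE holds}\quad\Longleftrightarrow\quad \sum_k \eps^{\rho_k}<\infty\ \text{ for some }\eps\in(0,1).
\]
Roughly, selection has to favor a number of individuals of order at least $\lg\lg N$. On one side of this line the gain outgrows every computable function. On the other side there are infinitely many collapses, in which the loss exceeds any prescribed computable function.

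The collapses occur because an enormous integer may have a short description. When such an integer floods the network, it erases a smaller one that holds nearly all the information in the population. Section~\ref{secFitness} determines how many simple individuals can stand above the most complex one (Theorem~\ref{thmPatterns} and Corollary~\ref{corRank}). Its main tool is a lemma on the halting probability: programs of computably bounded length supply a vanishing share of the part of $\Omega$ that has not yet been enumerated.

In Section~\ref{secMain} we prove the criterion and express it in terms of coverage. The threshold lies at $N^{1-\Theta(1/\lg\lg N)}$ unheard nodes (Corollary~\ref{corThreshold}), and complete diffusion is on the wrong side of it (Corollary~\ref{corDiameter}). Hence the critical time in this game is a time by which diffusion must \emph{stop}. For hypercubes it is about half the diameter (Corollary~\ref{corCube}).

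Section~\ref{secVariations} treats two other versions of the model found in \cite{AWZ}. For computable growing undirected networks with a fixed placement, in which diffusion runs to completion, open-endedness is equivalent to the summability of the diffusion density over dyadic scales (Theorem~\ref{thmGrowing}). If isolated programs of a standard universal language get extra cycles of computation, no topology is open-ended (Proposition~\ref{propReiterated}). So, for the standard prefix complexity, the small-diameter conclusion of \cite{AWZ} fails under either baseline. Earlier work is discussed in Section~\ref{secRelated}, and Section~\ref{secConclusion} concludes. The appendix contains the full proofs of Lemma~\ref{lemLate} and Theorem~\ref{thmPatterns}.

\section{The Busy Beaver Imitation Game (BBIG)}\label{secBBIG}

\subsection{Discussion on the model}

In the first cycle of the game, each node runs its program on a fixed network input $w$. A program that does not halt receives the output $0$, and all other outputs are increased by one. In the remaining cycles a node only forwards the largest value it has seen. The final outputs are therefore determined by the first outputs and by the reachability relation of the graph, and we define the game in these terms.

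\subsection{Definitions on algorithmic information theory}

\begin{notation}
We write $\lg=\log_2$, $[N]=\{1,\dots,N\}$ and $k(N)=\lfloor\lg N\rfloor$. Vertical bars denote length, cardinality or Lebesgue measure. Computable functions are total and map $\N$ to $\N$ unless we say otherwise.

Let $\U$ be an optimal prefix-free machine with outputs in $\N$. As in \cite{AWZ}, $A(x)$ is the prefix complexity of $x$. Put $\m(x)=2^{-A(x)}$. Let $q_1,q_2,\dots$ be a computable enumeration of the domain of $\U$ without repetitions, and put
\[
\omega_s=\sum_{i\le s}2^{-|q_i|},\qquad \Omega=\lim_s\omega_s .
\]
\end{notation}

We use the following standard facts \cite{Chaitin75,DH,LV}.
\begin{enumerate}[label=(F\arabic*)]
\item\label{F1} If $\nu\colon\N\to[0,\infty)$ is lower semicomputable and summable, then $\nu=O(\m)$.
\item\label{F2} For each computable $f$ there is $c>0$ with $\m(f(k))\ge c/k^2$ for all $k\ge1$. There is $C_0\in\N$ with $A(x)\le x+C_0$ for all $x$.
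\item\label{F3} The real $\Omega$ is Martin-L\"of random. Equivalently, it lies in only finitely many members of any computable sequence of rational open intervals with finite total length.
\end{enumerate}

\subsection{Definitions on populations and networks}

\begin{defn}\label{defPopulation}
A \emph{universal population} is a sequence $X_1,X_2,\dots$ of independent $\N$-valued random variables whose common law $\mu$ satisfies
\[
C_\mu^{-1}\,\m(x)\le\mu(x)\le C_\mu\,\m(x)\qquad(x\in\N)
\]
for some constant $C_\mu$. We call $X_i$ the output, or fitness, of individual $i$. The population of size $N$ consists of the first $N$ individuals.
\end{defn}

By the coding theorem, the first outputs form a universal population when the programs $p$ of an optimal self-delimiting language are drawn with probability proportional to $2^{-|p|}$. A universal population is fixed from now on.

\begin{note}\label{noteLanguage}
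In \cite{AWZ}, $A$ is identified with the usual prefix complexity, but the language is also required to be decidable and to have Kraft sum one. These requirements are incompatible. For such a language, $\sum_{A(x)>n}\m(x)$ would tend to zero at a computable rate. However, half of the integers with $n+3$ binary digits have complexity above $n$, and each has complexity at most $n+A(n)+O(1)$. So the sum is at least a constant times $\m(n)$, and $A$ would have an unbounded computable lower bound, which is impossible. We keep the usual complexity and drop decidability. We make no claim about non-optimal languages.
\end{note}

\begin{defn}\label{defFamily}
A \emph{family} consists of an infinite set $\Sizes\subseteq\{2,3,\dots\}$ and, for each $N\in\Sizes$, a time-varying directed graph $G_N$ on $[N]$ with finitely many communication rounds. A vertex $v$ \emph{hears} $v'$ if $v'=v$ or a time-respecting path leads from $v'$ to $v$. Let $B_N(v)$ be the set of vertices that $v$ hears. We require that some message is delivered: for each $N\in\Sizes$ there is $v$ with $|B_N(v)|\ge2$.

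The family is \emph{computable} if $\Sizes$ is decidable and the sets $B_N(v)$ can be computed from $N$ and $v$.
\end{defn}

The starting and stopping times of the diffusion are part of $G_N$. If a bijection $b\colon[N]\to[N]$ places individual $b(v)$ on vertex $v$, the final output of $v$ is the maximum of $X_{b(v')}$ over $v'\in B_N(v)$.

\section{Emergent Open-Endedness and Selection Width}\label{secEEOE}

\subsection{Discussion on the isolated population and on convergence}

A networked node runs its program once. We compare it with an isolated node that also runs its program once, so that the links are the only difference between the two populations. In \cite{AWZ} an isolated node goes on feeding its output back into its program. The two baselines agree if programs ignore their input. For a standard language with input, the second baseline rules out open-endedness on every graph (Proposition~\ref{propReiterated}). The first is therefore the one for which topology matters.

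The appendix of \cite{AWZ} specifies that its limits are meant with probability one, as in the strong law of large numbers. We use the same mode of convergence. The choice matters; see Note~\ref{noteProbability}.

\subsection{Definitions}

\begin{defn}\label{defEEOE}
For $N\in\Sizes$ and a placement $b$, let
\[
\Delta_N^b=\frac1N\sum_{v\in[N]}\Big(A\big(\max_{v'\in B_N(v)}X_{b(v')}\big)-A\big(X_{b(v)}\big)\Big),
\qquad
\EE_N=\frac1{N!}\sum_b\Delta_N^b .
\]
The random variable $\EE_N$ is the \emph{expected emergent algorithmic complexity}. The family has \emph{EEOE} if $\EE_N\to\infty$ almost surely as $N\to\infty$ in $\Sizes$.
\end{defn}

\begin{notation}\label{notRanks}
Put $T(n)=\mu\{x: x\ge n\}$ and $Q(u)=\max\{n:T(n)\ge u\}$ for $0<u\le1$. Thus $Q$ is non-increasing, and $Q(u)\ge n$ if and only if $u\le T(n)$. We may assume that $X_i=Q(\xi_i)$, where the $\xi_i$ are independent and uniform on $(0,1)$. Write $a(\xi)=A(Q(\xi))$.

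Individuals are ranked by increasing $\xi_i$, so that rank $1$ is the fittest. We denote by $A_{N,r}$ the complexity of the output of rank $r$ among the first $N$ individuals.
\end{notation}

\begin{defn}\label{defWidth}
For $N\in\Sizes$ and $r\in[N]$, put $\beta_v=|B_N(v)|$ and
\[
\lambda_{N,r}=\sum_{v\in[N]}\binom{N-r}{\beta_v-1}\Big/\binom{N}{\beta_v}.
\]
The \emph{selection width} of $G_N$ is $\rho(N)=|\{r:\lambda_{N,r}>1\}|$. Let
\[
\rho_k=\min\{\rho(N):N\in\Sizes,\ k(N)=k\},
\]
with $\rho_k=\infty$ if there is no such $N$.
\end{defn}

Under a uniformly random placement, the term of $v$ in $\lambda_{N,r}$ is the probability that the best rank in $B_N(v)$ is $r$. Hence $\lambda_{N,r}$ is the mean number of copies left by rank $r$. It follows that $N!\,\lambda_{N,r}$ is an integer, that $\sum_r\lambda_{N,r}=N$, and that
\begin{equation}\label{eqLinear}
N\,\EE_N=\sum_{r=1}^N(\lambda_{N,r}-1)\,A_{N,r}.
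\end{equation}

\section{Fitness and Complexity in a Universal Population}\label{secFitness}

No graph appears in this section. Lemmas~\ref{lemLate} and~\ref{lemRare} show that simple outputs form a vanishing fraction of the large outputs. Lemma~\ref{lemFrequent} shows that this fraction vanishes extremely slowly. Theorem~\ref{thmPatterns} combines the two facts into a series test, from which the criteria for networks will follow.

\subsection{Lemmas}

\begin{lemma}\label{lemLate}
For every non-decreasing computable function $g$,
\[
\sum_{i>s,\ |q_i|\le g(s)}2^{-|q_i|}=o(\Omega-\omega_s)\qquad(s\to\infty).
\]
\end{lemma}

\noindent\emph{Main idea of the proof.} The enumeration cuts $[0,\Omega)$ into cells of lengths $2^{-|q_i|}$. If the lemma failed, $\Omega$ would lie in infinitely many nested intervals, each with a fixed proportion covered by long cells. Much shorter intervals of the same kind must avoid the middles of these cells. This yields a Martin-L\"of test that captures $\Omega$. The full proof is in Appendix~\ref{appLate}.

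\begin{lemma}\label{lemRare}
Let $f$ be computable. Then:
\begin{enumerate}[label=\upshape(\roman*)]
\item $Q(2^{-k/2})\ge f(k)$ for all large $k$;
\item $\mu\{x\ge n:A(x)\le f(n)\}=o(T(n))$, and $T(n+1)/T(n)\to1$;
\item $\big|\{\xi\in(0,u):a(\xi)\le f(Q(u))\}\big|=o(u)$ as $u\to0$.
\end{enumerate}
\end{lemma}

\begin{proof}
We may assume that $f$ is non-decreasing. By \ref{F2}, $T(f(k))\ge\mu(f(k))\ge2^{-k/2}$ for large $k$. This is (i).

For (ii), put $x_i=\max\{i,\U(q_1),\dots,\U(q_i)\}$ and $s(n)=|\{i\ge1:x_i<n\}|$. Then $s(n)\to\infty$, and $i>s(n)$ if and only if $x_i\ge n$. The function $g(s)=f(x_{s+1})$ is computable and non-decreasing, and $g(s(n))\ge f(n)$. If $x\ge n$ and $A(x)\le f(n)$, then a shortest program for $x$ is some $q_i$ with $i>s(n)$ and $|q_i|\le g(s(n))$. By Lemma~\ref{lemLate},
\[
\mu\{x\ge n:A(x)\le f(n)\}=o(\Omega-\omega_{s(n)}).
\]
Applying \ref{F1} to $\nu(x)=\sum_{i:\,x_i=x}2^{-|q_i|}$ gives
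\[
\Omega-\omega_{s(n)}=\sum_{x\ge n}\nu(x)=O(T(n)).
\]
This proves the first claim. The case $f(n)=n+C_0$ gives $\mu(n)=o(T(n))$, which is the second.

For (iii), let $n=Q(u)$, which tends to infinity as $u\to0$. Then $T(n+1)<u\le T(n)$, and $\xi<u$ implies $Q(\xi)\ge n$. Now apply (ii).
\end{proof}

\begin{lemma}\label{lemFrequent}
There is $c_1>0$ such that, for all large integers $\ell$ and all $u$ with $2^{-\ell/2}\le u\le c_1$,
\[
\big|\{\xi\in(0,u):a(\xi)\le2\ell\}\big|\ge c_1\,\m(\ell)\,u .
\]
\end{lemma}

\begin{proof}
Let $M=\sum_x\m(x)\le1$. Let $\m_s(x)$ be computable rational approximations of $\m(x)$ that are non-negative and non-decreasing in $s$. Put $M_s=\sum_{x<s}\m_s(x)$, so that $M_s$ increases to $M$. For integers $i\ge0$ with $i2^{-\ell}<M$, define
\[
x(\ell,i)=i+\min\{s:M_s>i2^{-\ell}\}.
\]
This function is partial computable and strictly increasing in $i$. Since $i<2^\ell$, we have $A(x(\ell,i))\le\ell+A(\ell)+O(1)$. Thus $A(x(\ell,i))\le2\ell$ for large $\ell$, and $\mu(x(\ell,i))\ge c\,\m(\ell)2^{-\ell}$ for a constant $c>0$.

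Let $n=Q(u)+1$. By Lemma~\ref{lemRare}(ii), $u/2\le T(n)<u$ if $u$ is small. Hence
\[
M-M_n\ge\sum_{x\ge n}\m(x)\ge\frac{u}{2C_\mu}.
\]
Since $2^\ell u\ge2^{\ell/2}$ is large, at least $2^\ell u/(4C_\mu)$ integers $i$ satisfy $M_n\le i2^{-\ell}<M$. For each of them $x(\ell,i)>n$. The preimages of these outputs under $Q$ lie in $(0,T(n)]\subseteq(0,u)$ and have total measure at least $c\,\m(\ell)u/(4C_\mu)$.
\end{proof}

\subsection{Theorem}

\begin{defn}\label{defPatterns}
A \emph{pattern system} assigns to each $N$ a possibly empty set $\Pat_N$ of tuples $\ii=(i_1,\dots,i_r)$ of distinct elements of $[N]$, with lengths $2\le r\le k(N)$. Put
\[
\Pat^k=\bigcup_{k(N)=k}\Pat_N,\qquad
\Sigma(\eps)=\sum_k\sum_{\ii\in\Pat^k}\big(\eps2^{-k}\big)^{|\ii|}.
\]
A rank $r$ is \emph{marked at $N$} if the $r$ fittest of the first $N$ individuals, listed by rank, form a tuple in $\Pat_N$.
\end{defn}

\begin{thm}[A series test for the position of the most complex output]\label{thmPatterns}
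Fix a pattern system and a computable function $f$.
\begin{enumerate}[label=\upshape(\alph*)]
\item Suppose that $\Sigma(\eps)<\infty$ for some $\eps>0$. Then almost surely, for all large $N$ and every rank $r$ marked at $N$,
\[
\max_{s<r}A_{N,s}>f\big(N+\max_{s\ge r}A_{N,s}\big).
\]
\item Suppose that $N\mapsto\Pat_N$ is computable and $\Sigma(\eps)=\infty$ for all $\eps>0$. Then almost surely, for infinitely many $N$, some rank $r$ marked at $N$ satisfies
\[
A_{N,r}>f\big(N+\max_{s\ne r}A_{N,s}\big).
\]
\end{enumerate}
\end{thm}

\noindent\emph{Main idea of the proof.} Given the individual of rank $r$, the $r-1$ fitter ones are an independent sample from the tail of $\mu$. By Lemma~\ref{lemRare}, the chance that one such draw is simple eventually falls below any fixed $\eps$. This leads to (a). In (b), the series still diverges when $\eps$ is replaced by a suitable computable sequence tending to zero. Lemma~\ref{lemFrequent} supplies simple outputs at that rate, and a second moment estimate shows that the required configurations occur. The full proof is in Appendix~\ref{appPatterns}.

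\subsection{Corollary}

\begin{cor}\label{corRank}
Let $R_N$ be the least rank $r$ that maximizes $A_{N,r}$. Almost surely $R_N=o(\lg\lg N)$. On the other hand, for every computable $h$ with $h(N)=o(\lg\lg N)$, almost surely $R_N>h(N)$ for infinitely many $N$.
\end{cor}

\begin{proof}
Take $f(n)=n$ and fix $\delta>0$. For large $N$, let $\Pat_N$ contain all tuples of length $\lceil\delta\lg k(N)\rceil$. For small $\eps$ we have $\Sigma(\eps)\le\sum_k(2\eps)^{\delta\lg k}<\infty$. Theorem~\ref{thmPatterns}(a) gives $R_N\le\delta\lg\lg N$ for all large $N$.

Next, for large $N$, let $\Pat_N$ contain all tuples of length $h(N)+2$. For large $k$, the $k$-th term of $\Sigma(\eps)$ is at least $(\eps/2)^{h(2^k)+2}=k^{-o(1)}$. So Theorem~\ref{thmPatterns}(b) applies, and $R_N=h(N)+2$ infinitely often.
\end{proof}

\section{A Criterion for EEOE in the BBIG}\label{secMain}

By \eqref{eqLinear}, an output that is vastly more complex than all the others decides the sign of $\EE_N$. The network gains if that output is multiplied and loses if it is suppressed. We now compare its rank with the selection width.

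\subsection{Theorem}

\begin{thm}[Topological criterion for EEOE]\label{thmMain}
Consider a universal population and a family of time-varying graphs.
\begin{enumerate}[label=\upshape(\alph*)]
\item Suppose that $\sum_k\eps^{\rho_k}<\infty$ for some $\eps\in(0,1)$. Then almost surely, for every computable $g$, we have $\EE_N\ge g(N)$ for all large $N\in\Sizes$.
\item Suppose that the family is computable and that $\sum_k\eps^{\rho_k}=\infty$ for all $\eps\in(0,1)$. Then almost surely, for every computable $g$, we have $\EE_N\le-g(N)$ for infinitely many $N\in\Sizes$.
\end{enumerate}
In particular, a computable family has EEOE if and only if the condition in {\upshape(a)} holds. This does not depend on $\U$ or on $\mu$.
\end{thm}

\begin{proof}
There are countably many computable functions, so we may fix $g$ and assume that it is non-decreasing. Put $f(n)=n!\,n\,(g(n)+n)$. For all $N\ge1$ and $y\in\N$,
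\begin{equation}\label{eqf}
\frac{f(N+y)}{N!}-Ny\ge N g(N).
\end{equation}

We first examine the weights. In $\lambda_{N,r}$, a vertex with $\beta_v=1$ contributes $1/N$ for every $r$. The contribution of a vertex with $\beta_v\ge2$ starts at $\beta_v/N$, strictly decreases in $r$ until it vanishes, and is zero at $r=N$. Some vertex is of the second kind. Hence $\lambda_{N,r}$ is non-increasing, $\lambda_{N,1}>1>\lambda_{N,N}$, and the value $1$ is taken at most once. So $\rho(N)\ge1$, and the least rank $\rho'(N)$ with weight below $1$ is $\rho(N)+1$ or $\rho(N)+2$. A weight different from $1$ differs from it by at least $1/N!$.

(a) Put $r_k=\min\{\rho_k+1,k\}$. For $N\in\Sizes$ with $k=k(N)\ge2$, let $\Pat_N$ contain all tuples of length $r_k$. Since $|\Pat^k|\le2^{(k+1)r_k}$,
\[
\Sigma(\eps/2)\le\sum_k\eps^{r_k}\le\sum_k(\eps^{\rho_k}+\eps^k)<\infty .
\]
The rank $r_k$ is always marked, and every rank $s<r_k$ has weight at least $1+1/N!$. Let $y=\max_{s\ge r_k}A_{N,s}$. By Theorem~\ref{thmPatterns}(a), \eqref{eqLinear} and \eqref{eqf}, almost surely for all large $N\in\Sizes$,
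\[
N\,\EE_N\ge\frac{f(N+y)}{N!}-Ny\ge Ng(N).
\]

(b) If $N\in\Sizes$ and $\rho'(N)\le k(N)$, let $\Pat_N$ contain all tuples of length $\rho'(N)$. Otherwise let it be empty. This system is computable. Fix $\eps\in(0,1)$. If $\rho_k+2\le k$, then $\Pat^k$ contains at least $2^{(k-1)r}$ tuples of some length $r\le\rho_k+2$. They contribute at least $(\eps/2)^{\rho_k+2}$ to $\Sigma(\eps)$. The indices with $\rho_k+2>k$ contribute only a finite amount to the divergent series $\sum_k(\eps/2)^{\rho_k}$. Hence $\Sigma(\eps)=\infty$.

By Theorem~\ref{thmPatterns}(b), almost surely there are infinitely many $N\in\Sizes$ such that $A_{N,r}>f(N+y)$, where $r=\rho'(N)$ and $y=\max_{s\ne r}A_{N,s}$. The weights sum to $N$, so for these $N$,
\[
N\,\EE_N\le-\frac{f(N+y)}{N!}+Ny\le-Ng(N).\qedhere
\]
\end{proof}

\begin{note}\label{noteProbability}
The collapses in (b) become rare. Indeed, condition on the second smallest of $\xi_1,\dots,\xi_N$. Parts (i) and (iii) of Lemma~\ref{lemRare} show that $A_{N,1}>f(N+\max_{s\ge2}A_{N,s})$ with probability tending to one. Hence $\EE_N\to\infty$ in probability for every family, and convergence in probability does not distinguish between topologies. It also follows that every family has EEOE along a sufficiently sparse set of sizes. So computability cannot be dropped from (b).
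\end{note}

\subsection{Corollaries}

Let $z_N(v)=N-|B_N(v)|$ be the number of vertices that $v$ does not hear.

\begin{cor}[The diffusion threshold]\label{corThreshold}
\leavevmode
\begin{enumerate}[label=\upshape(\alph*)]
\item Suppose that there is $C>0$ such that $z_N(v)\ge N^{1-C/\lg\lg N}$ for all large $N\in\Sizes$ and all $v$. Then the family has EEOE.
\item Suppose that the family is computable and that $\Sizes$ meets $[2^k,2^{k+1})$ for all large $k$. Suppose also that $z_N(v)\le N^{1-\psi(N)/\lg\lg N}$ for all large $N\in\Sizes$ and all $v$, where $\psi(N)\to\infty$. Then $\liminf\EE_N=-\infty$ almost surely.
\end{enumerate}
\end{cor}

\begin{proof}
Write $L=\lg\lg N$ and take $N$ large. Definition~\ref{defWidth} can be rewritten as
\[
\lambda_{N,r}=\frac1N\sum_v\beta_v\,\pi_r(v),\qquad
\pi_r(v)=\prod_{i=1}^{r-1}\frac{z_N(v)+1-i}{N-i}=\prod_{i=1}^{r-1}\Big(1-\frac{\beta_v-1}{N-i}\Big).
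\]

(a) Let $r=\lfloor L/(4C)\rfloor$. If $\beta_v=1$, then $\pi_r(v)=1$. If $2\le\beta_v\le\sqrt N$, then
\[
\pi_r(v)\ge1-\frac{2r(\beta_v-1)}N>\frac12 .
\]
If $\beta_v>\sqrt N$, we use $z_N(v)\ge2r$ to get
\[
\pi_r(v)\ge\Big(\frac{z_N(v)}{2N}\Big)^r\ge2^{-r}N^{-1/4}>N^{-1/2}.
\]
So $\beta_v\pi_r(v)>1$ whenever $\beta_v\ge2$, and $\lambda_{N,r}>1$. Thus $\rho_k\ge\lfloor(\lg k)/(4C)\rfloor$ for large $k$. The series converges for $\eps=2^{-8C}$.

(b) We have
\[
\pi_r(v)\le\Big(\frac{z_N(v)}{N-1}\Big)^{r-1}\le N^{-(r-1)\psi(N)/(2L)}.
\]
Hence $\lambda_{N,r}\le1$ once $r-1\ge2L/\psi(N)$. So $\rho_k=o(\lg k)$, and the series diverges for every $\eps$.
\end{proof}

\begin{cor}[Complete diffusion]\label{corDiameter}
Suppose that $\Sizes$ is decidable and that every vertex hears every other. Then almost surely, for every computable $g$, we have $\EE_N\le-g(N)$ for infinitely many $N\in\Sizes$.
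\end{cor}

\begin{proof}
Since $B_N(v)=[N]$, the family is computable and $\rho(N)=1$ for all $N\in\Sizes$. Apply Theorem~\ref{thmMain}(b).
\end{proof}

This covers the small-diameter families of \cite[Section~9]{AWZ}, which contain a graph of every size and run the diffusion for the whole temporal diameter. The next corollary shows that a small-diameter network is nevertheless open-ended if the diffusion is stopped in time.

\begin{cor}[The closing time of the hypercube]\label{corCube}
Let $N=2^d$, and let $G_N$ be the $d$-dimensional hypercube used for $t(d)\ge1$ rounds, where $t$ is computable. The family has EEOE if
\[
t(d)\le\frac d2+O\Big(\frac{d}{\sqrt{\lg d}}\Big).
\]
It does not have EEOE if $\big(t(d)-d/2\big)\sqrt{\lg d}\,/d\to\infty$.
\end{cor}

\begin{proof}
Here $z_N(v)=\sum_{i>t(d)}\binom di$ and $\lg\lg N=\lg d$. The entropy bound for binomial coefficients gives $\binom d{d/2+s}\ge2^{d-4s^2/d}/(d+1)$. So in the first case $z_N(v)\ge2^{d-O(d/\lg d)}$. In the second case Hoeffding's inequality gives $z_N(v)\le2^d\exp\big(-2(t(d)-d/2)^2/d\big)$. Apply Corollary~\ref{corThreshold}.
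\end{proof}

\begin{note}
In Definition~\ref{defEEOE} a non-halting node imitates like any other, as in the imitation protocol and the diffusion estimate of \cite{AWZ}. That paper also has a convention, called sensitivity to oracles, that forces such a node to return $0$. Suppose that these nodes relay messages but return $0$. Then the zero outputs drop out of \eqref{eqLinear}, and the weights of the other outputs can only decrease. So the proof of Theorem~\ref{thmMain}(b) and all the negative conclusions above remain valid.
\end{note}

\section{Two Variations of the BBIG}\label{secVariations}

\subsection{Discussion on growing networks}

The average over placements lets every individual try every position. A variation proposed in \cite{AWZ} keeps one placement and attaches newcomers to the existing network. A single unlucky encounter can then erase the most complex output, and the threshold moves to much weaker diffusion. We determine it for undirected graphs in which diffusion runs until nothing changes.

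\subsection{Definitions}

\begin{defn}
A family is \emph{growing} if each $G_N$ is a static undirected graph without isolated vertices, $G_N$ is a subgraph of $G_{N'}$ for $N<N'$, and $B_N(v)$ is the component of $v$ in $G_N$. Individual $i$ stays on vertex $i$, and we write $\Delta_N=\Delta_N^{\mathrm{id}}$. Put
\[
\tau(N)=\frac1{N^2}\sum_v|B_N(v)|,\qquad\tau_k=\max\{\tau(N):N\in\Sizes,\ k(N)=k\},
\]
with $\tau_k=0$ if there is no such $N$.
\end{defn}

The number $\tau(N)$ is the average singleton diffusion density of \cite{AWZ}.

\subsection{Theorem}

\begin{thm}[Criterion for growing networks]\label{thmGrowing}
Consider a universal population, a growing family and a computable function $g$.
\begin{enumerate}[label=\upshape(\alph*)]
\item If $\sum_k\tau_k<\infty$, then almost surely $\Delta_N\ge g(N)$ for all large $N\in\Sizes$.
\item If the family is computable and $\sum_k\tau_k=\infty$, then almost surely $\Delta_N\le-g(N)$ for infinitely many $N\in\Sizes$.
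\end{enumerate}
\end{thm}

\begin{proof}
Assume that $g$ is non-decreasing and take $f$ as in \eqref{eqf}. Let $c_s$ be the number of vertices whose component has best rank $s$. Then $\sum_sc_s=N$ and $N\Delta_N=\sum_s(c_s-1)A_{N,s}$.

Let $n_k$ count the ordered pairs of distinct vertices that share a component in some $G_N$ with $k(N)=k$. Since the family grows, these are the pairs that share a component in the largest such graph. Hence
\[
4^k\tau_k-2^{k+1}\le n_k\le4^{k+1}\tau_k .
\]

(a) For $N\in\Sizes$ with $k(N)\ge2$, let $\Pat_N$ contain all tuples of length $k(N)$, and all shorter tuples that have two entries in one component of $G_N$. For $r<k$, the set $\Pat^k$ has at most $r^2n_k2^{(k+1)(r-2)}$ tuples of length $r$. So
\[
\Sigma(1/4)\le\sum_k\Big(2^{-k}+\tau_k\sum_{r\ge2}r^22^{-r}\Big)<\infty .
\]
Let $r$ be the least rank marked at $N$. The $r-1$ fittest individuals lie in different components, so $c_s\ge2$ for $s<r$. Put $y=\max_{s\ge r}A_{N,s}$. By Theorem~\ref{thmPatterns}(a), almost surely $N\Delta_N\ge f(N+y)-Ny\ge Ng(N)$ for all large $N\in\Sizes$.

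(b) For $N\in\Sizes$ with $k(N)\ge2$, let $\Pat_N$ consist of the ordered pairs of distinct vertices in one component of $G_N$. Then $\Sigma(\eps)=\eps^2\sum_{k\ge2}4^{-k}n_k=\infty$. When rank $2$ is marked, $c_2=0$. Put $y=\max_{s\ne2}A_{N,s}$. By Theorem~\ref{thmPatterns}(b), almost surely $N\Delta_N\le-f(N+y)+Ny\le-Ng(N)$ infinitely often.
\end{proof}

For example, fix a rational $\alpha>0$ and let the population double at each step. For large $k$, divide the newcomers of step $k$ into $\lceil k^\alpha\rceil$ new cliques of nearly equal size. Then $\tau(N)=\Theta((\lg N)^{-\alpha})$, and $\Delta_N\to\infty$ almost surely if and only if $\alpha>1$.

\subsection{Discussion on reiterating isolated nodes}

Let $Y_i^c$ be the final output of individual $i$ when it runs alone for $c$ cycles, taking each output as its next input. The pairs $(X_i,(Y_i^c)_c)$ are independent and identically distributed. We assume that there are $x_0\in\N$ and $\kappa>0$ such that
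\begin{equation}\label{eqLanguage}
\Prob\big[X_1=x_0\text{ and }Y_1^c=x\text{ for all }c\ge2\big]\ge\kappa\,\m(x)\quad\text{for all large }x.
\end{equation}
This holds for a standard universal language, that is, one that simulates every self-delimiting machine with input at constant overhead. To see this, take the program that contains a shortest description of $x$, answers the network input $w$ with a fixed value larger than $w$, and answers every other input with $x$.

\subsection{Proposition}

\begin{prop}\label{propReiterated}
Consider a universal population that satisfies \eqref{eqLanguage}. In Definition~\ref{defEEOE}, replace the subtracted term by $A(Y^c_{b(v)})$, where $c=c(N)\ge2$ is arbitrary. There is $\gamma>0$ such that, for every family and every computable $g$,
\[
\Prob\big[\Delta_N^b\le-g(N)\text{ for all }b\big]\ge\gamma\quad\text{for all large }N\in\Sizes.
\]
So, with this baseline, $\EE_N$ does not tend to infinity even in probability.
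\end{prop}

\begin{proof}
Assume that $g$ is non-decreasing, and put $F(n)=n(g(n)+n+C_0)$. Let $N$ be large and $n=Q(1/N)$. By Lemma~\ref{lemRare}(i), $n\ge N$ and $n\ge x_0$.

Call individual $i$ \emph{hidden} if $X_i=x_0$ and $A(Y_i^c)>F(n)$ for all $c\ge2$. By \eqref{eqLanguage} and Lemma~\ref{lemRare}(ii), this has probability at least $\kappa T(n)/(2C_\mu)\ge\kappa'/N$, where $\kappa'=\kappa/(2C_\mu)$. Also $\Prob[X_i>n]<1/N$. So the event that $X_1,\dots,X_N\le n$ has probability at least $1/4$. Conditionally on it, some individual is hidden with probability at least $1-e^{-\kappa'}$.

When both happen, every networked output has complexity at most $n+C_0$. Thus $\Delta_N^b\le n+C_0-F(n)/N\le-g(N)$ for every $b$.
\end{proof}

\begin{note}
The proposition conflicts with the conclusion of \cite[Corollary~9.1]{AWZ}, read for the standard prefix complexity (see Note~\ref{noteLanguage}). The step that does not carry over is \cite[Lemma~8.4]{AWZ}, which bounds the mean length of the sampled halting programs by a multiple of $\lg N$. It replaces the empirical frequency of each sampled program $p$ by $2^{-|p|}$. A very long program that has been sampled once has frequency $1/N$, and such programs dominate the mean.
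\end{note}

\section{Related Work and Future Research}\label{secRelated}

The game, the emergent complexity, the average over placements and the question of topological conditions all come from \cite{AWZ}. The use of the Busy Beaver problem as a fitness measure goes back to Chaitin \cite{Chaitin12}. Later work considers contagion with recovery \cite{Contagion} and protocols that solve instances of the halting problem \cite{Learning}; see \cite{Survey} for an overview. The open-endedness arguments in this line of work start from the fact that the fittest output carries at least about $\lg N$ bits. Our criterion depends on a different question, namely how its complexity compares with that of the outputs it replaces.

Bienvenu and Shen \cite{BS} and Andreev \cite{Andreev} relate the tail of the a priori probability to the speed of convergence of $\Omega$ and to Busy Beaver functions. Lemma~\ref{lemRare}(i) and the comparison of $\Omega-\omega_s$ with $T$ belong to that theory. The device in Lemma~\ref{lemFrequent}, which names a new large integer whenever a sum gains $2^{-\ell}$, is also used in \cite{Andreev}.

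Barmpalias and Lewis-Pye \cite{BLP} proved that the remainders of computable increasing approximations to two random reals have a limiting ratio. Andreev and Shen \cite{AS} derive this from an upcrossing inequality. Lemma~\ref{lemLate} is of the same kind, but it concerns the approximation that includes \emph{all} halting programs of length at most $g(s)$, which is not computable. Its proof uses the familiar device of shifted dyadic grids, and it is modeled on porosity arguments in algorithmic randomness such as those in \cite{BHMN}.

On the probabilistic side, the dominance of the largest term in a sum with slowly varying tails is classical \cite{Darling}, and its almost sure form is studied in \cite{MR}. The rank $\lg\lg N$ is known to be critical for the almost sure behavior of uniform order statistics \cite{Kiefer}. In our setting the sample is sorted by fitness while complexity is summed, and the threshold comes from the disagreement between the two orders.

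Three questions remain open. First, we do not have a criterion for a fixed placement on arbitrary time-varying graphs. Second, our proofs do not cover resource-bounded complexity, for which one could hope to observe a closing time in simulations. Third, one may ask for the corresponding threshold when nodes keep computing on the values they receive.

\section{Conclusion}\label{secConclusion}

We have characterized the computable families of time-varying graphs on which imitation of the fittest is almost surely open-ended, when the gain is averaged over placements and measured against the unlinked population. The condition is a series test on the selection width, with a critical width of order $\lg\lg N$. It holds as soon as some message is delivered, provided that every node leaves $N^{1-O(1/\lg\lg N)}$ others unheard. It fails under complete diffusion, which maximizes the average fitness but infinitely often erases the most complex output in the population. In this game, lasting growth of emergent complexity requires a network that limits the spread of its best solution.

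\appendix
\section{Extended Proofs}

\subsection{Lemma~\ref{lemLate} Extended}\label{appLate}

\begin{proof}
Call the intervals $I_i=[\omega_{i-1},\omega_i)$ \emph{cells}. They partition $[0,\Omega)$, and $|I_i|=2^{-|q_i|}$. Put $d_s=\Omega-\omega_s$. Suppose that, for some rational $\eps\in(0,1)$, infinitely many $s$ satisfy
\begin{equation}\label{eqBad}
\sum_{i>s,\ |q_i|\le g(s)}|I_i|>\eps d_s .
\end{equation}
Fix an odd integer $D\ge6/\eps$. The intervals $(\omega_{i-1},\omega_{i-1}+D|I_i|)$ have finite total length. By \ref{F3}, only finitely many of them contain $\Omega$. So for all large $s$,
\begin{equation}\label{eqSmallCells}
|I_i|\le d_{i-1}/D\le d_s/D\qquad\text{for all }i>s.
\end{equation}

For $0\le e<D$, the \emph{$e$-th grid} consists of the intervals
\[
\big[e/D+h2^{-t},\ e/D+(h+1)2^{-t}\big),\qquad t\in\N,\ h\in\mathbb Z .
\]
Two intervals of one grid are nested or disjoint. For a grid interval $J$ with left endpoint $y\in[0,\Omega)$, define
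\[
\sigma(J)=\min\{s:\omega_s>y\},\qquad\delta(J)=2^{-g(\sigma(J))}.
\]
Call such an interval $J$ \emph{coarse} if the cells that are contained in $J$ and have length at least $\delta(J)$ have total length greater than $\eps|J|/4$. The coarse intervals can be computably enumerated together with their values of $\delta$. Since $g$ is non-decreasing, any two coarse intervals satisfy
\begin{equation}\label{eqMonotone}
J'\subseteq J\ \Longrightarrow\ \delta(J')\le\delta(J).
\end{equation}

\smallskip
\emph{Step 1: $\Omega$ is interior to arbitrarily short coarse intervals.} Take a large $s$ that satisfies \eqref{eqBad}, and choose $t$ with $d_s<2^{-t}\le2d_s$. As $D$ is odd, the left endpoints of the intervals of length $2^{-t}$ in the $D$ grids make up the set $(D2^t)^{-1}\mathbb Z$. So one such interval $J$ has its left endpoint $y$ in $[\omega_s,\omega_s+2d_s/D)$. Then $y<\Omega<y+|J|$.

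A cell $I_i$ with $i>s$ that is not contained in $J$ starts before $y$. By \eqref{eqSmallCells}, it lies in $[\omega_s,y+d_s/D)$. These cells have total length at most $3d_s/D\le\eps d_s/2$. Thus the cells counted in \eqref{eqBad} that are contained in $J$ have total length greater than $\eps d_s/2\ge\eps|J|/4$. Each has length at least $2^{-g(s)}\ge\delta(J)$, because $\sigma(J)>s$. Hence $J$ is coarse.

There are finitely many grids, so one of them contains arbitrarily short coarse intervals with $\Omega$ in their interior. From now on we use only that grid.

\smallskip
\emph{Step 2: a test that captures $\Omega$.} A \emph{chain of length $n$} is a sequence $J_1\supseteq\dots\supseteq J_n$ of coarse intervals with $|J_{i+1}|\le\delta(J_i)/4$ for all $i<n$. Let $W_n$ be the union of the interiors of the last members of all chains of length $n$. The sets $W_n$ are uniformly effectively open. By Step~1, all of them contain $\Omega$.

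\smallskip
\emph{Step 3: the measure of the test.} The following families are used only for the estimate and need not be enumerable. Let $\mathcal G_1$ consist of the maximal coarse intervals. They are disjoint and lie in $[0,2)$. For $G\in\mathcal G_n$, the \emph{children} of $G$ are the maximal intervals among the coarse $J\subseteq G$ with $|J|\le\delta(G)/4$. Let $\mathcal G_{n+1}$ consist of the children of all members of $\mathcal G_n$.

The $n$-th member of any chain lies in a member of $\mathcal G_n$. This is clear for $n=1$. If $J_n\subseteq G\in\mathcal G_n$, then \eqref{eqMonotone} gives $|J_{n+1}|\le\delta(G)/4$, so $J_{n+1}$ lies in a child of $G$.

Let $I\subseteq G$ be a cell with $|I|\ge\delta(G)$, and let $J$ be a child of $G$. Then $|J|\le|I|/4$. If $J$ met the open middle half of $I$, it would be a proper subset of $I$ and would contain no cell. But every coarse interval contains a cell. So the children of $G$ avoid the middle halves of all such $I$. Since $G$ is coarse, they cover at most $(1-\eps/8)|G|$. Therefore
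\[
|W_n|\le2(1-\eps/8)^{n-1}.
\]
A computable subsequence of $(W_n)$ is then a Martin-L\"of test that captures $\Omega$. This contradicts \ref{F3}.
\end{proof}

\subsection{Theorem~\ref{thmPatterns} Extended}\label{appPatterns}

We may assume that $f$ is non-decreasing and that $f(n)\ge n$. Put $F(n)=f(2n+C_0)$ and $\zeta_k=2^{-k/2}$.

\begin{proof}[Proof of {\upshape(a)}]
By Lemma~\ref{lemRare}(iii),
\[
\eta_k=\sup_{0<u\le\zeta_k}\frac1u\,\big|\{\xi\in(0,u):a(\xi)\le F(Q(u))\}\big|\longrightarrow0 .
\]
The number of $i\le2^k$ with $\xi_i\le\zeta_k$ has mean $2^{k/2}$ and variance at most $2^{k/2}$. By Chebyshev's inequality and the Borel--Cantelli lemma, almost surely this number is at least $k$ for all large $k$. By Lemma~\ref{lemRare}(i), $Q(\zeta_k)\ge2^{k+1}$ for all large $k$.

For $\ii=(i_1,\dots,i_r)\in\Pat^k$, put $V=[2^k]\cup\{i_1,\dots,i_r\}$. Let $Z_{k,\ii}$ be the event that the following three conditions hold:
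\begin{enumerate}[label=(Z\arabic*)]
\item $i_1,\dots,i_r$ are, in this order, the $r$ fittest members of $V$;
\item $\xi_{i_r}\le\zeta_k$;
\item $A(X_{i_s})\le F(X_{i_r})$ for all $s<r$.
\end{enumerate}
Condition (Z1) has probability at most $(2^k-k)^{-r}\le(2\cdot2^{-k})^r$. The ranking of $(\xi_i)_{i\in V}$ is independent of its order statistics. Given that the $r$-th smallest value is $u$, the smaller values are distributed as the order statistics of $r-1$ independent uniform variables on $(0,u)$. Since $r-1\ge r/2$ and $\eta_k\le1$,
\[
\Prob[Z_{k,\ii}]\le(2\cdot2^{-k})^r\,\eta_k^{\,r-1}\le\big(2\sqrt{\eta_k}\;2^{-k}\big)^r .
\]
For large $k$ this is at most $(\eps2^{-k})^r$. So almost surely only finitely many of the events $Z_{k,\ii}$ occur.

Now let $N$ be large, let $k=k(N)$, and let $r$ be marked at $N$ by the tuple $\ii$. Condition (Z1) holds because $V\subseteq[N]$. Condition (Z2) holds because $r\le k$. Hence (Z3) fails, that is,
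\[
\max_{s<r}A_{N,s}>f(2X_{i_r}+C_0).
\]
Finally, $N\le Q(\zeta_k)\le X_{i_r}$, and $A_{N,s}\le X_{i_r}+C_0$ for all $s\ge r$.
\end{proof}

\begin{proof}[Proof of {\upshape(b)}]
Since $\Sigma(8^{-j})=\infty$ for every $j$, we can computably divide the positive integers into consecutive finite intervals $K_1,K_2,\dots$ such that
\begin{equation}\label{eqBlocks}
\sum_{k\in K_j}\sum_{\ii\in\Pat^k}\big(8^{-j}2^{-k}\big)^{|\ii|}\ge j .
\end{equation}
Put $\ell_j=2\max K_j$. By \ref{F2}, $\m(\ell_j)\ge c/j^2$. Fix a large $j$. Every $k\in K_j$ is then large as well.

\smallskip
\emph{Step 1: the events.} For $k\in K_j$ and $2\le r\le k$, put $\theta=r2^{-k}$. Then $2^{-\ell_j/2}\le\theta/2$ and $\theta\le\zeta_k$. Define
\begin{align*}
S_{k,r}&=\{\xi\in(2^{-j}\theta,\ \theta/2):a(\xi)\le2\ell_j\},\\
H_{k,r}&=\{\xi\in(\theta/2,\ \theta):a(\xi)>F(Q(\theta))\}.
\end{align*}
Lemma~\ref{lemFrequent} and Lemma~\ref{lemRare}(iii) give
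\[
|S_{k,r}|\ge\Big(\frac{c_1c}{2j^2}-2^{-j}\Big)\theta\ge2^{-j}\theta,
\qquad
|H_{k,r}|\ge\frac\theta4\ge2^{-j}\theta .
\]
The number $\ell_j$ is a computable function of $k$. So Lemma~\ref{lemRare}(i) gives
\begin{equation}\label{eqQLarge}
Q(\theta)\ge\max\{2^{k+1},2\ell_j\}.
\end{equation}

For $\ii\in\Pat^k$ of length $r$, let $E_{k,\ii}$ be the event that the following three conditions hold:
\begin{enumerate}[label=(E\arabic*)]
\item $\xi_{i_1}<\dots<\xi_{i_{r-1}}$, and all these values lie in $S_{k,r}$;
\item $\xi_{i_r}\in H_{k,r}$;
\item $\xi_i>\theta$ for every other $i\le2^{k+1}$.
\end{enumerate}
Suppose that this event occurs. By \eqref{eqQLarge}, every individual $i\le2^{k+1}$ other than $i_r$ has complexity at most $Q(\theta)+C_0$, while $A(X_{i_r})>f(2Q(\theta)+C_0)$. Choose $N$ with $k(N)=k$ and $\ii\in\Pat_N$. Then $N\le Q(\theta)$, the rank $r$ is marked at $N$, and the inequality in (b) holds.

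For a fixed $k$, the events $E_{k,\ii}$ are pairwise disjoint. Indeed, on $E_{k,\ii}$ the tuple $\ii$ is the ranking of the first $2^{k+1}$ individuals down to the unique most complex one. Using $r^r\ge(r-1)!$ and $1-\theta\ge e^{-2\theta}$, we also get
\begin{equation}\label{eqFirstMoment}
\Prob[E_{k,\ii}]\ge\frac{(2^{-j}\theta)^r}{(r-1)!}\,(1-\theta)^{2^{k+1}}
\ge\big(e^{-4}2^{-j}2^{-k}\big)^r\ge\big(4^{-j}2^{-k}\big)^r .
\end{equation}

\smallskip
\emph{Step 2: separating the scales.} Form an auxiliary set $\Gamma\subseteq\mathbb Z$ by independent fair coin tosses. \emph{Keep} a pair $(k,\ii)$ with $|\ii|=r$ if $k\in\Gamma$ and none of $k-1,\dots,k-r-j$ belongs to $\Gamma$. This has probability $2^{-(r+j+1)}\ge2^{-jr}$, because $r\ge2$ and $j\ge3$. By \eqref{eqBlocks} and \eqref{eqFirstMoment}, there is a choice of $\Gamma$ for which
\[
\Lambda=\sum_{(k,\ii)\text{ kept}}\Prob[E_{k,\ii}]\ge j .
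\]
Fix such a choice.

\smallskip
\emph{Step 3: correlations.} Let $(k,\ii)$ and $(k',\ii')$ be kept, with $k<k'$. Denote their events by $E,E'$, their lengths by $r,r'$, and their thresholds by $\theta,\theta'$. Then $k'-k\ge r'+j+1$, and so
\[
\theta'\le r'2^{-r'}\,2^{-j-1-k}\le2^{-j-2-k}<2^{-j}\theta .
\]
Let $W$ be the event that $\xi_i>\theta'$ for all $i\le2^{k+1}$. We have $E\subseteq W$ and $\Prob[W]\ge1-2^{k+1}\theta'\ge1-2^{-j}$.

If $\ii'$ has an entry at most $2^{k+1}$, then $E'$ is disjoint from $W$, and hence from $E$. Otherwise $E'=W\cap W'$, where $W'$ depends only on the $\xi_i$ with $i>2^{k+1}$. In that case $\Prob[E\cap E']=\Prob[E]\,\Prob[W']$ and $\Prob[E']=\Prob[W]\,\Prob[W']$. In both cases
\[
\Prob[E\cap E']\le\frac{\Prob[E]\,\Prob[E']}{1-2^{-j}} .
\]

\smallskip
\emph{Step 4: conclusion.} The number of kept events that occur has mean $\Lambda$ and second moment at most $\Lambda+\Lambda^2/(1-2^{-j})$. By the Cauchy--Schwarz inequality, as in \cite{CE}, at least one of them occurs with probability at least
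\[
\Big(\frac1j+\frac1{1-2^{-j}}\Big)^{-1}.
\]
This tends to one as $j\to\infty$. Hence almost surely, for infinitely many $j$, some event $E_{k,\ii}$ with $k\in K_j$ occurs. By Step~1, this proves (b).
\end{proof}

\end{document}
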